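# The Minimax Risk of Featurewise Distributed Sparse Optimization With Differential Privacy for General Convex Losses and Any Number of Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*— When the features of each individual are held by different organizations, a model must be trained from messages that are themselves differentially private. We determine the resulting loss of accuracy for $\ell_1$-constrained linear models, with no limit on interaction, communication, or computation. For $n$ records and $K\sim\kappa\log n/(2\log\log n)$ nodes, the exponent of the minimax excess risk is**

$$\frac12-\frac12\Big(1-\frac1\rho\Big)\min\Big\{\kappa,\frac{\rho}{1+\rho}\Big\},$$

**where $\rho\in[1,\infty]$ is determined by the growth of the loss in the complex plane. Hence, a polynomial rate for every number of nodes is possible if and only if the loss is an entire function of finite order. The least square and exponential losses keep the centralized population rate $n^{-1/2+o(1)}$. The logistic and hinge losses lose every polynomial rate at the threshold $K\sim\log n/(2\log\log n)$. Above it, the minimax risk is $\Theta(\log\log n/\log n)$ for the hinge loss and the square of this for the smoothed hinge loss. The upper bounds come from one private Frank–Wolfe algorithm. The lower bounds rest on an inequality that limits what any interactive private protocol can learn about correlations among many nodes.**

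***Index Terms*— Differential privacy (DP), distributed optimization, minimax risk, polynomial approximation, sparse optimization.**

## I. Introduction

Sparse linear models are often trained on medical and financial records, where privacy is required. If a trusted curator holds the data, differential privacy (DP) [1] costs little. Over the $\ell_1$ ball, the excess empirical risk is $\tilde O(n^{-2/3})$ for smooth losses [2], and the excess population risk is $\tilde O(n^{-1/2})$, even for the hinge loss [3], [4].

Lou and Cheung [5] asked whether centralized accuracy survives when the *features* are divided among $K$ user nodes and the adversary reads all uplink communication. They proposed a private Frank–Wolfe algorithm and gave its updates for the least square, logistic, and smoothed hinge losses. Their utility theorem concerns the least square loss and assumes that every feature is sparse. It leaves open what is achievable for general bounded features, for the other losses, and for many nodes.

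This article answers these questions. The three losses turn out to belong to three different regimes.

### A. Motivating Example: Cross-Silo Federated Learning

Suppose that each of $K$ clinics holds one measurement of the same patients. For the least square loss, the gradient depends only on correlations between pairs of clinics. For the logistic loss, it depends on correlations of every order. If $r$ clinics share one patient's privacy budget and use randomized response, their joint correlation is attenuated by roughly $r^{-r}$. With $n$ patients, it is visible only when $r$ is at most about

$$k_n:=\frac{\log n}{2\log\log n}.\tag{1}$$

A general protocol has much more freedom. Each clinic can aggregate over all of its patients, revisit them, and adapt to earlier messages. We prove that this freedom does not move the threshold (1). The attainable accuracy is then governed by how well polynomials of degree $k_n$ approximate the derivative of the loss.

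### B. Contributions

*1) The Minimax Exponent:* Theorem 4 gives the exponent of the minimax risk as a function of the loss and the number of nodes. It covers every nonaffine convex Lipschitz margin loss that is decreasing at the origin.

*2) Sharp Rates for the Standard Losses:* Theorem 5 determines the risk with many nodes, up to constants for the hinge and smoothed hinge losses, and up to a factor $1+o(1)$ in the exponent for the logistic loss. For the hinge loss, excess risk $\alpha$ requires $(1/\alpha)^{\Theta(1/\alpha)}$ records, whereas a curator needs $\tilde O(\alpha^{-2})$.

*3) An Inequality for Unrestricted Interaction:* Theorem 2 bounds the Fisher information that a private transcript carries about an $r$-wise correlation. The bound does not depend on the number of rounds.

*4) A Matching Algorithm:* One Frank–Wolfe algorithm attains all of the upper bounds. It uses no trusted party and no shared secret.

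Section II reviews related work. Section III formulates the problem and presents the algorithm. Section IV gives the lower bounds, Section V derives the minimax rates, and Section VI concludes. The proofs are in the Appendices.

## II. Related Work

### A. Differential Privacy

*Definition 1 (DP [1]):* A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(\mathbb D)\in E)\le e^\epsilon\Pr(\mathcal M(\mathbb D')\in E)+\delta$ for all events $E$ and all datasets $\mathbb D,\mathbb D'$ that differ in one record.

As in [5], a record comprises all features of one individual, and the definition is applied to the entire communication.

### B. Private Learning With Featurewise Distributed Data

Heinze-Deml *et al.* [6] and Lou and Cheung [5] share perturbed sketches of the features. Xu *et al.* [7] obtain utility independent of $K$ by using secure computation, which is outside the present model.

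McGregor *et al.* [8] proved lower bounds for two-party DP using the conditional independence of the inputs given the transcript. We use the same property. Kairouz *et al.* [9] showed that randomized response is optimal when each party holds one bit.

The closest minimax results are the following. Amorino and Gloter [10] showed that privacy parameters multiply when a joint moment is estimated under componentwise local privacy. In their model each entry is randomized separately and once. Chakraborty *et al.* [11] and Auddy *et al.* [12] obtained rates for correlation estimation and linear regression with two servers. The protocols of [12] exchange two messages on each fresh block of records.

### C. Polynomial Approximation and Moment Matching

Polynomial approximation of the loss has been used in noninteractive local privacy [13]. That model has exponential lower bounds for convex linear models, but interaction removes them [14]. Estimating an analytic function through a monomial of random degree appears in [15]. Bullins *et al.* [16] showed that observing few attributes per example limits the attainable precision for the absolute and hinge losses. Our hard instances share their idea of matching low-order marginals. Appendix E uses a dual polynomial in the style of [17].

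### D. Summary and Comparison of Related Work

**TABLE I. Comparison with the closest work**

| Work | Nodes | Task | Protocols covered by the lower bound |
|---|---|---|---|
| [5] | Any | Least squares, sparse features | No distributed lower bound |
| [8] | 2 | Inner product and other functions | All |
| [10] | One per feature | Moments, densities | Each entry randomized once |
| [12] | 2 | Linear regression | Two messages per fresh block |
| This article | Any | Convex margin losses | All |

*Discussion 1:* Our algorithm builds on exponential weights [18], the exponential mechanism [19], and anytime averaging [20]. González *et al.* [21] combined these tools in the centralized setting. Here the sampling and the gradient evaluation must both be carried out without a curator.

## III. Private Frank–Wolfe With Surrogate Losses

### A. Problem Formulation

A record is a vector $z\in[-1,1]^d$. In classification, $z$ is the feature vector multiplied by its label, which the nodes know as in [5]. Given $n$ independent records from a distribution $P$, we minimize

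$$F_P(x)=\mathbb E_{z\sim P}\,\phi(\langle x,z\rangle)\quad\text{subject to }\|x\|_1\le1 .$$

A constraint radius $\eta$ is absorbed into $\phi$. For example, the hinge loss is $(1-\eta t)_+$.

*Assumption 1:* The loss $\phi:[-1,1]\to\mathbb R$ is convex, $L$-Lipschitz, and not affine, and $\phi'(0)<0$. Here $\phi'$ denotes the right derivative. The constants $\epsilon>0$ and $A>1$ are fixed, $\delta=n^{-A}$, and $n\le d\le n^A$.

*Definition 2 (Protocol and Minimax Risk):* The $d$ columns of the dataset are partitioned among $K$ nodes. The transcript $\Pi$ begins with public coins. At each step, the current transcript designates a node. That node appends a message computed from the transcript, all of its columns, and its independent private coins. The output $\hat x$ is a function of $\Pi$. The protocol is private if $\Pi$ is $(\epsilon,\delta)$-DP. We define

$$\mathcal R_n=\max_{\text{partitions}}\ \inf_{\text{private protocols}}\ \sup_P\ \Big[\mathbb E F_P(\hat x)-\min_{\|x\|_1\le 1}F_P(x)\Big].$$

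Messages may be real-valued, and the number of steps is finite but arbitrary. A protocol that stops almost surely can be truncated with an arbitrarily small change in risk.

Throughout, $n$ is large and logarithms are natural. The constants $c,C>0$ may depend on $\phi,\epsilon,A$ and on parameters declared fixed. We repeatedly use the following consequence of (1):

$$k/k_n\to a<\infty\quad\Longrightarrow\quad k^k=n^{a/2+o(1)},\qquad C^k=n^{o(1)}.\tag{2}$$

### B. Algorithm Overview

The algorithm minimizes a surrogate loss whose derivative can be estimated privately.

*Definition 3 (Surrogate):* A surrogate is a convex function $\psi$ on $[-1,1]$ with a Lipschitz derivative. Its gap is

$$\alpha(\psi)=\max_{t,t'\in[-1,1]}\Big\{\phi(t)-\phi(t')-2\psi(t)+2\psi\big(\tfrac{t+t'}2\big)\Big\}.$$

Write $\bar t=(t+t')/2$ and $\Delta=\psi-\phi$. The expression in braces equals

$$-\big[\phi(t)+\phi(t')-2\phi(\bar t)\big]-2\big[\Delta(t)-\Delta(\bar t)\big].\tag{3}$$

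The first bracket is nonnegative, and it is at least $\mu(t-t')^2/4$ if $\phi''\ge\mu$. Therefore,

$$\alpha(\psi)\le4\|\psi-\phi\|_\infty,\qquad\text{and}\qquad\alpha(\psi)\le\|\psi'-\phi'\|_\infty^2/\mu\ \text{ if }\phi''\ge\mu>0.\tag{4}$$

*Definition 4 (Private Derivative Oracle):* An oracle of size $B$ for $\psi$ is a protocol on a single record $z$, with a public input $x$ in the $\ell_1$ ball. It is $(\epsilon/2,0)$-DP and produces a public number $g$ with $|g|\le B$ and $\mathbb Eg=\psi'(\langle x,z\rangle)$.

*Lemma 1 (Two Oracles):*

1) If $\psi'(t)=\sum_{l\le k}p_lt^l$, there is an oracle with $B\le\sum_l|p_l|(Cl_K)^{l_K}$, where $l_K=\min\{l,K\}$ and $0^0=1$.
2) If $\psi'(t)=\sum_{b\in\mathbb Z}c_be^{\mathrm i\pi bt/2}$ on $[-1,1]$, there is an oracle with $B\le(CK)^K\sum_b|c_b|$.

### C. Algorithm Description

Let $\mathcal A$ be the set of the $2d$ signed standard basis vectors, called atoms. Each atom is owned by the node that holds its column. Put $\xi=c_0n^{-1/2}(\log n)^{-3/2}$ for a small constant $c_0$.

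**Algorithm 1: Featurewise Private Frank–Wolfe**

Set $x_0=0$. For $i=1,\dots,n$:

1. The owner of each atom $s$ computes, and keeps secret, the weight
$$w_i(s)=\exp\Big(-\frac{\xi}{B}\sum_{j<i}g_j\langle s,z_j\rangle\Big).$$
2. Select an atom $s_i$ by Algorithm 2 with the weights $w_i$.
3. Obtain $g_i$ from the oracle on $(x_{i-1},z_i)$.
4. Set $x_i=(1-1/i)x_{i-1}+s_i/i$.

Output $x_n$.

**Algorithm 2: Private Index Selection**

For each phase $b=0,1,\dots,\lceil3\xi n\rceil$, repeat $8dn$ times:

1. The server proposes a uniformly random atom $s$.
2. Its owner publicly accepts with probability $\min\{\frac12,\,2^{b-1}e^{-\xi n}w(s)\}$.

Return the first accepted atom, or a fixed atom if none is accepted.

### D. Analysis of Algorithm 1

*Lemma 2 (Private Index Selection):* Let all weights lie in $[e^{-\xi n},e^{\xi n}]$. The output of Algorithm 2 is within total variation $e^{-n}$ of the law proportional to $w$. For $\delta_0\le1/e$, its transcript is $(10\xi\log(1/\delta_0),\delta_0)$-DP with respect to changing every weight by a factor in $[e^{-2\xi},e^{2\xi}]$.

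*Theorem 1 (Privacy and Utility):* Let $\psi$ be a surrogate with a $\Lambda$-Lipschitz derivative and an oracle of size $B$. Then Algorithm 1 is $(\epsilon,\delta)$-DP, and its excess risk is at most

$$\alpha(\psi)+C\,\frac{(B+1)\log^{5/2}n}{\sqrt n}+C\,\frac{\Lambda\log n}{n}.\tag{5}$$

*Remark 1:* The number of nodes enters (5) only through $B$. Selection is cheap because a rejection leaks in proportion to the probability that it could have been an acceptance. A similar charging principle underlies [22].

## IV. Lower Bounds for Arbitrary Interactive Protocols

### A. Correlations Among Many Nodes

In this subsection, each record is a vector $u_i\in\{\pm1\}^m$ whose $j$th bit is held by node $j$. For $S\subseteq[m]$, let $\chi_S(u_i)=\prod_{j\in S}u_{ij}$.

*Theorem 2 (Interactive Correlation Inequality):* Let $u_1,\dots,u_N$ be independent and uniform, and let $\Pi$ be the transcript of an $(\epsilon,\delta)$-DP protocol. For every $S$ of size $r\ge1$ and every $\mathbf c\in\mathbb R^N$,

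$$\mathbb E\Big(\sum_i c_i\,\mathbb E[\chi_S(u_i)\mid\Pi]\Big)^2\le C^m\,(r^{-2r}+\delta)\,\|\mathbf c\|_2^2,$$

where $C$ depends only on $\epsilon$.

*Discussion 2:* Bounding each record separately would give $\|\mathbf c\|_1^2$ on the right. That would double the threshold (1) and miss the exponents below. The difficulty is that a node can correlate its records through its messages, so the terms of the sum need not be orthogonal. The proof tracks a regularized posterior covariance of each column. The use of covariance processes is in the spirit of stochastic localization [23].

*Lemma 3 (Indistinguishability):* Let $\nu$ be a signed measure on $\{\pm1\}^m$ with $\sum_u|\nu(u)|\le1$ and $\sum_u\nu(u)\chi_S(u)=0$ whenever $|S|<r$, where $r\geq 1$. For $i\le N\le n$, let $P_i^0,P_i^1$ be distributions that give every point mass at least $2^{-m-1}$. Suppose that $P_i^1-P_i^0=c_i\nu$ with $|c_i|\le\theta$. Then the transcripts of a private protocol under $\bigotimes_iP_i^0$ and $\bigotimes_iP_i^1$ have total variation distance at most

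$$C_1^m\,\theta\sqrt{n(r^{-2r}+\delta)},\tag{6}$$

where $C_1\ge1$ depends only on $\epsilon$.

### B. From Polynomial Approximation to Excess Risk

Let $\phi_\ell(t)$ be the average of $\phi$ over $[t-\ell,t+\ell]$, with $\phi_0=\phi$. For $\ell>0$, the derivative $\phi_\ell'$ is $(L/\ell)$-Lipschitz.

*Theorem 3 (General Lower Bound):* Fix $\tau\in(0,1)$. Let $\ell\ge0$, and let $\phi_\ell'$ be $\Lambda$-Lipschitz on $[-1+\ell,1-\ell]$. Let $1\le r\le m\le\min\{K,n/2\}$, let $t_0<\dots<t_m$ be equally spaced points of $[-\tau+\ell,\tau-\ell]$, and put

$$\mathcal E=\min_{\deg p<r}\ \max_j|\phi_\ell'(t_j)-p(t_j)|.$$

Suppose that $\theta$ makes (6) at most $1/4$.

1) If $\theta=1$, then $\mathcal R_n\ge c\min\{\mathcal E^2/\Lambda,\ \mathcal E\}$.
2) If $2/(\sqrt n\log n)\le\theta\le1/\log n$, then
$$\mathcal R_n\ge\frac{c}{\log^3n}\min\{\mathcal E^2/\Lambda,\ \theta\mathcal E\}-n^{-2}.$$

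## V. Minimax Rates

### A. General Losses

The order of an entire function $f$ is $\limsup_{R\to\infty}\log\log\max_{|w|=R}|f(w)|/\log R$. If $\phi$ is the restriction of an entire function of finite order, let $\rho$ be the larger of that order and $1$. Otherwise, let $\rho=\infty$, with the conventions $1/\rho=0$ and $\rho/(1+\rho)=1$.

*Theorem 4 (Minimax Exponent):* Under Assumption 1, if $K/k_n\to\kappa\in[0,\infty]$, then

$$\liminf_{n\to\infty}\frac{\log(1/\mathcal R_n)}{\log n}=\frac12-\frac12\Big(1-\frac1\rho\Big)\min\Big\{\kappa,\frac\rho{1+\rho}\Big\}.\tag{7}$$

The lower limit is a limit if $\rho=1$ or $\kappa=0$.

*Remark 2:* The left side of (7) is the supremum of all $a$ such that $\mathcal R_n=O(n^{-a})$. For $\kappa\ge1$, it equals $1/(1+\rho)$. Thus, with many nodes, a polynomial rate exists exactly for entire losses of finite order. For example, $e^{(1-t)^2}$ has exponent $1/3$. Analyticity on the real line is not enough, as the logistic loss shows.

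### B. Logistic, Smoothed Hinge, and Hinge Losses

For $q\in\{1,2\}$, call $\phi$ a *spline of degree $q$* if it is $C^{q-1}$, consists of finitely many polynomial pieces of degree at most $q$, and is not a single polynomial. For $\eta>1$, the hinge loss $(1-\eta t)_+$ has $q=1$, and the smoothed hinge loss $(1-\eta t)_+^2$ has $q=2$.

*Theorem 5 (Sharp Rates):* Under Assumption 1, let $K/k_n\to\kappa$.

1) If $\phi$ is a spline of degree $q$ and $\kappa>1$, then
$$\mathcal R_n=\Theta\Big(\Big(\frac{\log\log n}{\log n}\Big)^q\Big).$$
2) If $\phi(t)=\log(1+e^{-\eta t})$ with $\eta>0$, and $\kappa=\infty$, then
$$\mathcal R_n=\beta_\eta^{-(1+o(1))\log n/\log\log n},\qquad\beta_\eta=\frac\pi\eta+\sqrt{1+\frac{\pi^2}{\eta^2}}.$$
3) For these losses and every $\kappa$, $\mathcal R_n=n^{-(1-\min\{\kappa,1\})/2+o(1)}$.

**TABLE II. Minimax risk, with factors $n^{o(1)}$ omitted from powers of $n$**

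| Loss | $K=o(k_n)$ | $K\sim\kappa k_n$, $0<\kappa<1$ | $K/k_n\to\infty$ |
|---|---|---|---|
| Least square, exponential | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Logistic | $n^{-1/2}$ | $n^{-(1-\kappa)/2}$ | $\beta_\eta^{-(2+o(1))k_n}$ |
| Smoothed hinge | $n^{-1/2}$ | $n^{-(1-\kappa)/2}$ | $\Theta(k_n^{-2})$ |
| Hinge | $n^{-1/2}$ | $n^{-(1-\kappa)/2}$ | $\Theta(k_n^{-1})$ |

*Remark 3:* The hard instances for parts 1 and 2 have only $O(k_n)$ nonzero features. In that dimension, interactive local privacy on whole records attains $\tilde O(n^{-1/2})$ [24]. For the hinge loss, dividing the features among fewer than $\log n$ nodes is therefore exponentially more costly than dividing the records among $n$ nodes.

### C. Excess Empirical Risk

Let $\hat{\mathcal R}_n$ be defined like $\mathcal R_n$, but with the excess empirical risk on a worst-case dataset. This is the utility measure of [2] and [5].

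*Corollary 1:* The upper bounds of Theorems 4 and 5 hold for $\hat{\mathcal R}_n$. If $\rho>1$ and $\kappa>0$, so do the lower bounds.

*Remark 4:* Consequently, for general bounded features and $\kappa\ge1$, no private protocol attains the centralized $\tilde O(n^{-2/3})$ utility, or any polynomial rate, for the logistic or smoothed hinge loss. We claim no lower bound on the empirical risk when $\rho=1$ or $\kappa=0$.

## VI. Conclusion

We determined the minimax exponent of private sparse optimization with featurewise distributed data as a function of the loss and the number of nodes. With few nodes, all losses under Assumption 1 admit the centralized population rate up to a factor $n^{o(1)}$. With many nodes, only entire losses of order at most one do. For the logistic and hinge losses, a polynomial rate then requires a resource outside the model, such as secure aggregation or shared secret keys.

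The results are asymptotic in $n$, with $\epsilon$ fixed. The optimal dependence on $\epsilon$ and the least uplink communication needed for these rates are not settled here.

## Appendix A: Proofs for Section III

*Proof of Lemma 1:* For $y\in[-1,1]$, let $\mathrm{RR}_\lambda(y)$ be a random sign with mean $\lambda y$. It is $(\epsilon',0)$-DP when $\lambda=\tanh(\epsilon'/2)$, and then $1/\lambda\le1+2/\epsilon'$.

1) Let $\lambda_l=\tanh(\epsilon/(4l_K))$ for $l\ge1$, $\lambda_0=1$, and $B=\sum_l|p_l|\lambda_l^{-l_K}$. Publicly draw $l$ with probability $|p_l|\lambda_l^{-l_K}/B$, and then draw $l$ independent atoms with mean $x$. Let $o\le l_K$ be the number of nodes that own a drawn atom. Each of them multiplies the values $\langle s,z\rangle$ over its drawn atoms and sends $\mathrm{RR}_{\lambda_l}$ of the product. Let $g$ be $B\,\mathrm{sign}(p_l)\lambda_l^{l_K-o}$ times the product of the messages. Then $|g|\le B$ and $\mathbb Eg=\sum_lp_l\langle x,z\rangle^l$. The total privacy cost is at most $\epsilon/2$.

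2) Write $\langle x,z\rangle=\sum_jt_j$, where node $j$ knows $t_j$. Publicly draw $b$ with probability proportional to $|c_b|$. With $\lambda=\tanh(\epsilon/(8K))$, node $j$ sends $Y_j=\mathrm{RR}_\lambda(\cos(\pi bt_j/2))$ and $Y_j'=\mathrm{RR}_\lambda(\sin(\pi bt_j/2))$. Put

$$g=\Big(\sum_{b'}|c_{b'}|\Big)\operatorname{Re}\Big[\frac{c_b}{|c_b|}\prod_{j=1}^K\frac{Y_j+\mathrm iY_j'}\lambda\Big].$$

This estimate is unbiased and bounded by $(\sqrt2/\lambda)^K\sum_b|c_b|$. The $2K$ messages cost $\epsilon/2$ in total. □

*Proof of Lemma 2:* Let $b^*$ be the largest integer with $2^{b^*-1}e^{-\xi n}\max w\le1/2$. Then $0\le b^*\le3\xi n$. Through phase $b^*$, the acceptance probabilities are proportional to $w$, so an atom accepted by then has exactly the desired law. In phase $b^*$, each proposal is accepted with probability at least $1/(8d)$. The probability of passing this phase is at most $e^{-n}$.

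For privacy, fix the public proposals. Let $q_t,q_t'\le1/2$ be the acceptance probabilities at time $t$ under the two weight vectors. Then $|\log(q_t/q_t')|\le2\xi$. For $\xi\le1/2$,

$$\log\frac{1-q_t}{1-q_t'}\le2|q_t-q_t'|\le8\xi q_t .$$

The privacy loss is therefore at most $2\xi+8\xi\sum_{t\text{ rejected}}q_t$. Any initial segment of proposals is rejected with probability $\prod(1-q_t)\le e^{-\sum q_t}$. Hence the sum over rejections exceeds $\log(1/\delta_0)$ with probability at most $\delta_0$. □

*Proof of Theorem 1:* Given the preceding transcript, record $i$ affects only its own oracle call and the later calls to Algorithm 2. The oracle call costs $\epsilon/2$. Apply Lemma 2 with $\delta_0=\delta/(2n)$ and $\epsilon_0=10\xi\log(1/\delta_0)$. By advanced composition [1, Th. 3.20], the selections are together

$$\big(\epsilon_0\sqrt{2n\log(2/\delta)}+n\epsilon_0(e^{\epsilon_0}-1),\ \delta\big)\text{-DP}.$$

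The first parameter is at most $\epsilon/2$ when $c_0$ is small. This proves privacy.

For utility, we may assume exact sampling, at a cost of at most $2Lne^{-n}$. Let $G(x)=\mathbb E\psi(\langle x,z\rangle)$, with minimizer $\tilde x$ on the ball. Smoothness and convexity give

$$iG(x_i)\le(i-1)G(x_{i-1})+G(\tilde x)+\langle\nabla G(x_{i-1}),s_i-\tilde x\rangle+2\Lambda/i.\tag{8}$$

Let $\bar s_i$ be the mean atom under $w_i$. Since $z_i$ is independent of the earlier iterations, the inner product in (8) has the same expectation as $g_i\langle z_i,\bar s_i-\tilde x\rangle$. The regret bound for exponential weights [18, Th. 2.2] gives, for every realization,

$$\sum_ig_i\langle z_i,\bar s_i-\tilde x\rangle\le B\Big(\frac{\log(2d)}\xi+\frac{n\xi}2\Big).$$

Summing (8) bounds $\mathbb EG(x_n)-G(\tilde x)$ by the last two terms of (5). Finally, for every feasible $x$, Definition 3 gives

$$F_P(x_n)-F_P(x)\le\alpha(\psi)+2G(x_n)-2G\big(\tfrac{x_n+x}2\big)\le\alpha(\psi)+2\big[G(x_n)-G(\tilde x)\big].\qquad\square$$

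## Appendix B: Proofs of Theorem 2 and Lemma 3

We use the standard rectangle property of protocols (see [8]). Independent inputs remain independent given any prefix of the transcript, and a message changes only the conditional law of its sender's input.

*Proof of Theorem 2:* For $r=1$, Jensen's inequality bounds the left side by $\|\mathbf c\|_2^2$. Assume that $r\ge2$.

*Step 1: One record.* Let $u_{-i}$ denote all records except the $i$th, and put $a_{ij}=\mathbb E[u_{ij}\mid\Pi,u_{-i}]$. By the rectangle property, $a_{ij}$ depends only on $\Pi$ and column $j$. Also, the bits of $u_i$ are independent given $(\Pi,u_{-i})$. We claim that

$$\Pr\Big(\sum_j|a_{ij}|>\epsilon\Big)\le\frac{2^m\delta}{1-e^{-\epsilon}}.\tag{9}$$

Fix $u_{-i}$. Let $Q$ be the law of $\Pi$, and let $Q_v$ be its law given $u_i=v$. By Bayes' rule, $dQ_v/dQ=\prod_j(1+a_{ij}v_j)$. Let $E_v$ be the event that $\sum_j|a_{ij}|>\epsilon$ and $a_{ij}v_j\ge0$ for all $j$. On $E_v$,

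$$\frac{dQ_v}{dQ}\ge1,\qquad\frac{dQ_{-v}}{dQ_v}=\prod_j\frac{1-|a_{ij}|}{1+|a_{ij}|}\le e^{-2\epsilon}.$$

Privacy gives $Q_v(E_v)\le e^\epsilon Q_{-v}(E_v)+\delta\le e^{-\epsilon}Q_v(E_v)+\delta$. Hence $Q(E_v)\le\delta/(1-e^{-\epsilon})$. Summing over $v$ proves (9).

*Step 2: A regularized covariance.* Let $U^j\in\{\pm1\}^N$ be column $j$. Given the first $t$ messages, let $M_j(t)$, $\Sigma_j(t)$, and $V_j(t)=\Sigma_j-M_jM_j^\top$ be its conditional mean, second moment matrix, and covariance. With $\gamma=r^{-2}$, define

$$H_j=V_j(I+\gamma V_j)^{-1},\qquad X_j=\Sigma_j-H_j .$$

Then $0\preceq H_j\preceq I/\gamma$ and $X_j\succeq M_jM_j^\top$. Diagonalizing $V_j$ shows that

$$y^\top H_j(t)y=\min_{w\in\mathbb R^N,\,b\in\mathbb R}\Big\{\mathbb E_t\big(\langle y-w,U^j\rangle-b\big)^2+\|w\|_2^2/\gamma\Big\}.\tag{10}$$

The minimizer at time $t$ is admissible at time $t+1$. Thus $H_j$ is a supermartingale in the semidefinite order. Since $\Sigma_j$ is a martingale, $X_j$ is a submartingale.

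Let $T$ be the final time, and put $\varsigma=1-\mathbb E[a_{ij}^2\mid\Pi]$. Take $y$ in (10) to be the $i$th basis vector. Conditioning further on $u_{-i}$ gives

$$H_j(T)_{ii}\ge\min_{w_i}\{(1-w_i)^2\varsigma+w_i^2/\gamma\}=\frac{\varsigma}{1+\gamma\varsigma}\ge\varsigma-\gamma .$$

The diagonal entries of $\Sigma_j$ equal one, so

$$X_j(T)_{ii}\le\mathbb E[\gamma+a_{ij}^2\mid\Pi].\tag{11}$$

*Step 3: Summation by parts.* Let $\circ$ denote the entrywise product, and define

$$\Psi(t)=\mathbf c^\top\big(\circ_{j\in S}X_j(t)\big)\mathbf c,\qquad Y_j(t)=\mathbf c\mathbf c^\top\circ\big(\circ_{j'\in S\setminus\{j\}}X_{j'}(t)\big).$$

By the Schur product theorem, the left side of Theorem 2 is at most $\mathbb E\Psi(T)$. Also, $\Psi(0)\le\gamma^r\|\mathbf c\|_2^2$.

At each step at most one $X_j$ changes, and its index is determined beforehand. This has three consequences, where $\Delta$ denotes the increment from time $t$ to time $t+1$:

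- Each $Y_j$ is a positive semidefinite submartingale.
- $H_j$ and $Y_j$ never change at the same step.
- $\mathbb E\,\Delta\Psi=-\sum_{j\in S}\mathbb E\langle\Delta H_j,Y_j(t)\rangle$.

For each $j$, summation by parts and $0\preceq H_j\preceq I/\gamma$ give

$$\begin{aligned}-\sum_t\mathbb E\langle\Delta H_j,Y_j(t)\rangle&=\langle H_j(0),Y_j(0)\rangle-\mathbb E\langle H_j(T),Y_j(T)\rangle+\sum_t\mathbb E\langle H_j(t),\mathbb E_t\Delta Y_j\rangle\\&\le\frac1\gamma\Big(\operatorname{tr}Y_j(0)+\sum_t\mathbb E\operatorname{tr}\Delta Y_j\Big)=\frac1\gamma\,\mathbb E\operatorname{tr}Y_j(T).\end{aligned}$$

By (11) and the conditional independence of the columns,

$$\mathbb E\Psi(T)\le\gamma^r\|\mathbf c\|_2^2+\frac1\gamma\sum_{j\in S}\sum_ic_i^2\,\mathbb E\prod_{j'\in S\setminus\{j\}}(\gamma+a_{ij'}^2).$$

The product is always at most $2^r$. Outside the event in (9), the inequality of arithmetic and geometric means bounds it by

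$$\prod_{j'\in S\setminus\{j\}}\Big(\frac1r+|a_{ij'}|\Big)^2\le\Big(\frac{1+\epsilon}{r-1}\Big)^{2(r-1)}\le C^rr^{-2r}.$$

Together with (9) and $r\le m$, this proves the theorem. □

*Proof of Lemma 3:* Fix an event $E$ of transcripts. Let $f(\lambda)$ be its probability when record $i$ has law $P_i^0+\lambda c_i\nu$, for $\lambda\in[0,1]$. Each of these laws is an equal mixture of the uniform distribution and another distribution. Let $\mathcal I$ be the random set of records drawn from the uniform component.

Expand $\nu=2^{-m}\sum_{|S|\ge r}\hat\nu(S)\chi_S$, where $|\hat\nu(S)|\le1$. Differentiating the product measure gives

$$f'(\lambda)=\sum_ic_i\sum_u\nu(u)\Pr(E\mid u_i=u)=2\sum_{|S|\ge r}\hat\nu(S)\,\mathbb E\Big[\mathbf 1_E\sum_{i\in\mathcal I}c_i\chi_S(u_i)\Big].$$

Condition on $\mathcal I$ and on the records outside it. What remains is a private protocol on uniform records. By Theorem 2 and the Cauchy–Schwarz inequality, each expectation is at most $\theta\sqrt{nC^m(r^{-2r}+\delta)}$ in absolute value. Sum over the at most $2^m$ sets $S$ and integrate over $\lambda$. □

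## Appendix C: Proof of Theorem 3

We may assume that $\mathcal E>0$.

*Step 1: A dual measure.* By linear programming duality, there are weights $\nu_0,\dots,\nu_m$ that annihilate all polynomials of degree less than $r$ on the grid and satisfy

$$\sum_j|\nu_j|=1,\qquad\sum_j\nu_j\phi_\ell'(t_j)=\mathcal E.$$

If $u\in\{\pm1\}^m$ has $j$ positive entries, put $t(u)=t_j$ and $\nu(u)=\nu_j/\binom mj$. The average of $\chi_S$ over such vectors is a polynomial in $j$ of degree at most $|S|$. Hence $\nu$ satisfies the hypothesis of Lemma 3. Let $\mu(u)=\frac12(2^{-m}+|\nu(u)|)$.

*Step 2: The hard distributions.* In case 1, let $D=1$. In case 2, let $D$ be the largest power of two not exceeding $(\theta\log n)^{-2}$. Then $\theta^2D\le1$ and $m+D\le d$. Node $j\le m$ holds feature $j$. Node 1 also holds $D$ further features, called probes. All remaining features are zero.

Choose constants $b\in(0,1)$ and $c_2>0$ such that $\phi'\le-c_2$ on $[-b,b]$, and let $\omega=bc_2/(L+bc_2)$. Fix a shift $y\in[-\ell,\ell]$. For $\sigma\in\{-1,0,1\}^D$, the distribution $P_\sigma$ produces two types of records.

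- *Main records, with probability $\omega$.* The probes form a uniform vector $v\in\{\pm1\}^D$. Given $v$, draw $u$ from $\mu+\frac12[\theta\langle\sigma,v\rangle]\nu$, where $[\cdot]$ clips to $[-1,1]$. Feature $j$ equals $(t_m+y)/\tau$ if $u_j=1$, and $(t_0+y)/\tau$ otherwise. Call this record $z(u,v)$.
- *Anchor records, with probability $1-\omega$.* The probes are zero, and the first $m$ features all equal $b$ or all equal $-b$. The probability of the positive sign is chosen next and does not depend on $\sigma$.

Let $x^\circ$ have its first $m$ coordinates equal to $\tau/m$ and the rest zero. Then $\langle x^\circ,z(u,v)\rangle=t(u)+y$.

Write $F_0=F_{P_0}$ and consider its subgradient $\mathbb E[z\phi'(\langle x^\circ,z\rangle)]$. Its probe coordinates vanish, and its first $m$ coordinates are equal by symmetry. The main records contribute at most $\omega L$ in absolute value to this common coordinate. As the sign probability varies, the anchors contribute every value of absolute value at most $(1-\omega)bc_2=\omega L$. We choose it so that the subgradient is zero. Then $x^\circ$ minimizes $F_0$.

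*Step 3: The attainable gain.* For $a\in[-1,1]^D$, define

$$F_a(x)=F_0(x)+\frac{\omega\theta}2\,\mathbb E_v\Big[\langle a,v\rangle\sum_u\nu(u)\phi(\langle x,z(u,v)\rangle)\Big],\qquad\Gamma(a)=F_0(x^\circ)-\min_{\|x\|_1\le1}F_a(x).$$

The functions $F_\sigma$ and $F_{P_\sigma}$ differ only through clipping. Let $\iota$ be the largest uniform distance between them. In case 1, $\iota=0$. In case 2, Hoeffding's inequality gives $\iota\le Lne^{-(\log n)^2/2}$.

The function $\Gamma$ is convex, being a maximum of affine functions of $a$. It is invariant under signed permutations, and $\Gamma(0)=0$. Let $\Gamma_j$ be its value at a vector with $j$ ones and $D-j$ zeros. Every $a\in[-1,1]^D$ with $\|a\|_1\le j$ is a convex combination of signed permutations of that vector. Hence $\Gamma(a)\le\Gamma_j$ for such $a$.

*Step 4: A private protocol misses part of the gain.* Take a private protocol with worst-case excess risk $R$. For $j\in\{1,2,4,\dots,D\}$, draw $\sigma$ uniformly from $\{\pm1\}^j\times\{0\}^{D-j}$.

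Condition on the record types, the anchors, and all probes. Their law does not depend on $\sigma$. Flipping one coordinate of $\sigma$ changes the law of each remaining vector $u$ by $c_i\nu$ with $|c_i|\le\theta$. By Lemma 3, it changes the law of $\Pi$ by at most $1/4$ in total variation. Thus $\bar\sigma=\mathbb E[\sigma\mid\Pi]$ satisfies $\mathbb E\|\bar\sigma\|_1\le j/4$.

Since $F_a$ is affine in $a$,

$$R+2\iota\ge\mathbb E\big[F_\sigma(\hat x)-\min F_\sigma\big]=\mathbb EF_{\bar\sigma}(\hat x)-F_0(x^\circ)+\Gamma_j\ge\Gamma_j-\mathbb E\Gamma(\bar\sigma).$$

For $j=1$, convexity gives $\Gamma(\bar\sigma)\le|\bar\sigma_1|\Gamma_1$, so the right side is at least $\Gamma_1/2$. For $j\ge2$, Markov's inequality gives $\|\bar\sigma\|_1\le j/2$ with probability at least $1/2$, so the right side is at least $(\Gamma_j-\Gamma_{j/2})/2$. Summing over $j$ yields

$$\Gamma_D\le2(1+\log_2D)(R+2\iota).\tag{12}$$

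*Step 5: The gain is large.* Starting from $x^\circ$, give every probe the weight $-\lambda/D$, where $0\le\lambda\le1-\tau$. The anchors' margins do not change. The margin of a main record becomes $t(u)+y-\lambda\bar v$, where $\bar v$ is the mean of the entries of $v$.

Evaluate $F_{(1,\dots,1)}$ at this point and average over $y$, which replaces $\phi$ by $\phi_\ell$. We obtain

$$\frac{\mathbb E_y\Gamma_D}\omega\ge-\mathbb E_{u\sim\mu,\,v}\big[\phi_\ell(t(u)-\lambda\bar v)-\phi_\ell(t(u))\big]-\frac{\theta D}2\mathbb E_v\Big[\bar v\sum_u\nu(u)\phi_\ell(t(u)-\lambda\bar v)\Big].$$

Expand to first order in $\lambda\bar v$, with remainder at most $\Lambda\lambda^2\bar v^2/2$. We have $\mathbb E\bar v=0$, $\mathbb E\bar v^2=1/D$, $\mathbb E|\bar v|^3\le2D^{-3/2}$, and $\theta\sqrt D\le1$. Therefore,

$$\frac{\mathbb E_y\Gamma_D}\omega\ge\frac{\theta\lambda\mathcal E}2-\frac{\Lambda\lambda^2}D .$$

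The choice $\lambda=\min\{1-\tau,\ D\theta\mathcal E/(4\Lambda)\}$ gives

$$\mathbb E_y\Gamma_D\ge c\min\{D\theta^2\mathcal E^2/\Lambda,\ \theta\mathcal E\}.$$

Inequality (12) holds for every $y$. Finally, $D\theta^2=1$ in case 1, and $D\theta^2\ge1/(2\log^2n)$ in case 2. Both claims follow. □

## Appendix D: Proof of Theorem 4

Let $E_k(f;J)$ be the error of the best uniform approximation to a continuous function $f$ on a compact interval $J$ by polynomials of degree at most $k$. We use three published results.

**(F1)** (Bernstein, Varga [25]) The quantity $\limsup_k k\log k/\log(1/E_k(f;J))$ is finite exactly when $f$ is the restriction of an entire function of finite order. It then equals the order.

**(F2)** (Whitney, Sendov [26]) The error $E_{r-1}(f;J)$ is at most six times the largest absolute $r$th finite difference of $f$ on equally spaced points of $J$. Hence, on some $r+1$ equally spaced points of $J$, every polynomial of degree less than $r$ has error at least $2^{-r}E_{r-1}(f;J)/6$.

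**(F3)** (Coppersmith, Rivlin [27]) There are absolute constants $a_0,b_0$ with the following property. A polynomial of degree $k\le m$ that is bounded by one at $m+1$ equally spaced points is bounded by $a_0e^{b_0k^2/m}$ on the interval they span.

Below, $\bar\phi$ is the extension of $\phi$ to $\mathbb R$ by its tangent lines at $\pm1$.

*1) Upper Bound for $\rho=\infty$:* For $\kappa\ge1$, the bound $\mathcal R_n\le2L$ suffices. Otherwise, let $\psi$ be the average of $\bar\phi$ over $[t-h,t+h]$, with $h=n^{-1/2}$. Then $\alpha(\psi)\le4Lh$ and $\Lambda\le L/h$.

Extend $\bar\phi'$ periodically from $[-2,2)$. It has bounded variation, so its Fourier coefficients are $O(1/(1+|b|))$. Averaging multiplies the $b$th coefficient by $O(\min\{1,1/(|b|h)\})$. Hence the coefficients representing $\psi'$ on $[-1,1]$ have absolute sum $O(\log n)$. Lemma 1, Theorem 1, and (2) give

$$\mathcal R_n\le(CK)^Kn^{-1/2}\log^{7/2}n=n^{-(1-\kappa)/2+o(1)}.$$

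*2) Upper Bound for $\rho<\infty$:* Fix $\rho'>\rho$. Let $Q$ be a real polynomial whose zeros are those of $\phi''$ in $[-1,1]$, with the same multiplicities. Choose its sign so that $\phi''\ge cQ\ge0$ on $[-1,1]$.

By Hermite interpolation, $\phi'=H+Q^2f$, where $H$ is a polynomial and $f$ is entire of order at most $\rho$. Let $f_k$ be the Taylor polynomial of $f$ of degree $k$, and set $\psi_k'=H+Q^2f_k$. The Taylor coefficients of $f$ are $O(l^{-l/\rho''})$ for every $\rho''>\rho$. Consequently, the coefficients $p_l$ of $\psi_k'$ and the error $e_k=\|f-f_k\|_\infty$ satisfy

$$|p_l|\le Cl^{-l/\rho'},\qquad e_k\le Ck^{-k/\rho'},$$

uniformly in $k$. Moreover, $|\psi_k''-\phi''|\le o(1)\,Q$ as $k\to\infty$. So $\psi_k$ is convex for large $k$, with $\Lambda=O(1)$.

To bound the gap, let $M$ be the maximum of $Q$ between $t$ and $t'$. By the equivalence of norms on polynomials of fixed degree, the first bracket of (3) satisfies

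$$(t'-t)^2\int_0^1\min\{y,1-y\}\,\phi''(t+y(t'-t))\,dy\ge cM(t'-t)^2 .$$

The second term of (3) is at most $Ce_kM|t'-t|$. Maximizing over $|t'-t|$ gives

$$\alpha(\psi_k)\le Ce_k^2\le Ck^{-2k/\rho'}.$$

We use two choices of $k$ with the polynomial oracle.

- Take $k=\lfloor k_n\rho'/(1+\rho')\rfloor$. Since $\psi_k'$ has degree at most $k+O(1)$, we have $B\le n^{o(1)}k^{k(1-1/\rho')}$. By (2) and (5), $\mathcal R_n\le n^{-1/(1+\rho')+o(1)}$.
- If $\kappa<\infty$, take $k=\lceil\log n\rceil$. Then $\alpha(\psi_k)\le1/n$. Splitting the sum for $B$ at $l=K$ gives $B\le C^KK^{K(1-1/\rho')}$. Hence $\mathcal R_n\le n^{-1/2+\kappa(1-1/\rho')/2+o(1)}$.

As $\rho'\downarrow\rho$, the better of these two exponents tends to the right side of (7).

*3) Lower Bound for $\rho=1$ or $\kappa=0$:* Since $\phi$ is not affine, we can fix $\tau$, $\ell>0$, and two admissible points at which $\phi_\ell'$ differs. Apply part 2 of Theorem 3 with $r=m=1$ and $\theta=1/(8C_1\sqrt n)$. This gives $\mathcal R_n\ge n^{-1/2-o(1)}$ for all large $n$.

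*4) Lower Bound for $\rho>1$ and $\kappa>0$:* We first find a fixed $\tau$ and infinitely many $r$ for which Theorem 3 has admissible data with

$$m=r,\qquad\mathcal E\ge r^{-r/\rho-o(r)},\qquad\Lambda\le r^{o(r)}.\tag{13}$$

If $\rho<\infty$, take $\ell=0$ and apply (F1) and (F2) to $\phi'$ on $[-1/2,1/2]$.

If $\rho=\infty$, there is an interval $J=[-\tau',\tau']$ with $\tau'<1$ on which $\phi$ is not the restriction of an entire function of finite order. Otherwise, the identity theorem and continuity would give $\rho<\infty$. By (F1), $E_r(\phi;J)\ge r^{-o(r)}$ along a subsequence. Take $\tau=(1+\tau')/2$ and $\ell=E_r(\phi;J)/(2L)$, which tends to zero. Then

$$E_{r-1}(\phi_\ell';J)\ge E_r(\phi_\ell;J)\ge E_r(\phi;J)/2.$$

Now (F2) gives (13) with $\Lambda=L/\ell$.

Next, fix $0<\kappa'<\min\{\kappa,\rho/(1+\rho)\}$, and put $n=\lceil r^{2r/\kappa'}\rceil$. Then $r/k_n\to\kappa'$, so $r\le K$ eventually. Also $\delta\le r^{-2r}$. The choice

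$$\theta=\frac{r^r}{8C_1^m\sqrt n}=n^{-(1-\kappa')/2+o(1)}\tag{14}$$

is admissible in part 2 of Theorem 3. By (13), $\mathcal E\ge n^{-\kappa'/(2\rho)-o(1)}$ and $\Lambda\le n^{o(1)}$. Since $\kappa'/\rho<1-\kappa'$, we obtain

$$\mathcal R_n\ge n^{-(1-\kappa')/2-\kappa'/(2\rho)-o(1)}$$

along this subsequence. Let $\kappa'$ increase to $\min\{\kappa,\rho/(1+\rho)\}$. □

## Appendix E: Proof of Theorem 5

Let $T_b$ be the Chebyshev polynomial of degree $b$. For odd $b$, $T_b(x)/x$ is a polynomial, and $|T_b(x)|=|\sin(b\arcsin x)|$ on $[-1,1]$.

*1) Splines, Upper Bound:* Take an odd $b\sim k_n/8$. Let $W$ have density proportional to $(T_b(w/2)/w)^4$ on $[-2,2]$. The normalizing integral is at least $cb^3$, and the unnormalized density is at most $C\min\{b^4,w^{-4}\}$. Hence $\mathbb EW=0$ and $\mathbb EW^2=O(b^{-2})$.

The function $\psi(t)=\mathbb E\bar\phi(t-W)$ is convex, with $|\psi'|\le L$ and $\|\psi-\phi\|_\infty=O(b^{-q})$. On $[-1,1]$, $\psi''$ is the convolution of the polynomial density with a measure supported on $[-1,1]$. Thus $\psi'$ is a polynomial there, of degree $k\le4b$.

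A polynomial of degree $k$ bounded by $L$ on $[-1,1]$ has coefficients of absolute sum at most $3^{k+1}L$, as its Chebyshev expansion shows. Hence $\Lambda=n^{o(1)}$ and $B\le n^{1/4+o(1)}$. By (4) and (5), $\mathcal R_n=O(k_n^{-q})$.

*2) Splines, Lower Bound:* Fix $\zeta>0$. Given a large $r$, take an even $N\sim(1+\zeta)r$ and put $m=N+q$. Fix a breakpoint $t^*\in(-1,1)$ and $\tau\in(|t^*|,1)$. Center the grid at $t^*$, with spacing $h=c/m$. Here $c$ is small enough that the grid, enlarged by $h$, lies in $[-\tau,\tau]$ and spans no other breakpoint.

For $q=1$, take $\ell=h/2$. For $q=2$, take $\ell=0$. In both cases $\Lambda=O(m^{2-q})$. Index the $q$th differences of the sequence $\phi_\ell'(t_j)$ by $0,\dots,N$. They vanish except at $N/2$, where the absolute value is at least $cm^{1-q}$.

Take an odd $b\ge cN$ with $2b\le N-r$, and define the polynomial

$$Z(j)=\Big(\frac{T_b(x)}{bx}\Big)^2,\qquad x=\frac{2j}N-1 .$$

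Then $Z(N/2)=1$ and $\sum_{j=0}^NZ(j)\le1+(N/b)^2=O(1)$. The weights $(-1)^j\binom NjZ(j)$ annihilate every polynomial of degree less than $r$, because its product with $Z$ has degree less than $N$.

Apply these weights to the $q$th differences of $\phi_\ell'-p$, where $p$ attains $\mathcal E$. Since $\binom Nj\le\binom N{N/2}$, we get $cm^{1-q}\le2^q\mathcal E\sum_jZ(j)$. Therefore,

$$\mathcal E\ge cm^{1-q}.\tag{15}$$

Now choose $\zeta$ with $(1+\zeta)^2<\kappa$, and take $r=\lceil(1+\zeta)k_n\rceil$. Then $m\le K$. By (2) and $A>1$, the quantity (6) tends to zero for $\theta=1$. Part 1 of Theorem 3 gives $\mathcal R_n\ge cm^{-q}=\Omega(k_n^{-q})$.

*3) Logistic Loss, Approximation:* The poles of $\phi'(t)=-\eta/(1+e^{\eta t})$ are the odd multiples of $\mathrm ia$, where $a=\pi/\eta$. The two nearest poles contribute $2t/(t^2+a^2)$. The Chebyshev coefficients of this rational function vanish for even $k$ and have modulus $4\beta_\eta^{-k}/\sqrt{1+a^2}$ for odd $k$. The remainder is analytic in a larger Bernstein ellipse, so its coefficients are exponentially smaller.

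The error $E_k$ is at most the sum of the moduli of the Chebyshev coefficients beyond degree $k$, and at least half of any one of them. After rescaling, it follows that for fixed $\tau\le1$,

$$E_k(\phi';[-\tau,\tau])=\beta_{\eta\tau}^{-k+o(k)}.\tag{16}$$

*4) Logistic Loss, Upper Bound:* Fix $\zeta\in(0,1)$. Let $\psi'$ be the Chebyshev truncation of $\phi'$ at degree $k=\lfloor(1-\zeta)k_n\rfloor$. Its derivative converges uniformly to $\phi''>0$, so $\psi$ is a surrogate with $\Lambda=O(1)$. By (4), $\alpha(\psi)\le\beta_\eta^{-2k+o(k)}$. As in part 1, $B\le n^{(1-\zeta)/2+o(1)}$, so the other terms of (5) are polynomially small. Letting $\zeta\downarrow0$ gives $\mathcal R_n\le\beta_\eta^{-(2-o(1))k_n}$.

*5) Logistic Loss, Lower Bound:* Fix $\tau<1$, $\zeta>0$, and an integer $M\ge2$ with $e^{4b_0/M}<\beta_{\eta\tau}$. Take $r=\lceil(1+\zeta)k_n\rceil$, $m=Mr$, and $\ell=0$, with the grid spanning $[-\tau,\tau]$. Since $\kappa=\infty$, we have $m\le K$.

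Abbreviate the left side of (16) to $E_k$. Apply (F3) to the difference between the best grid approximant of degree less than $r$ and the best uniform approximant of degree at most $2r$. This gives

$$E_{r-1}\le E_{2r}+a_0e^{4b_0r/M}(\mathcal E+E_{2r}).$$

By (16) and the choice of $M$, $\mathcal E\ge e^{-4b_0r/M}\beta_{\eta\tau}^{-r-o(r)}$. As in part 2, the value $\theta=1$ is admissible, so Theorem 3 gives $\mathcal R_n\ge c\mathcal E^2$. Letting $M\to\infty$, $\tau\uparrow1$, and $\zeta\downarrow0$ gives $\mathcal R_n\ge\beta_\eta^{-(2+o(1))k_n}$.

*6) The Third Claim:* The upper bound and the case $\kappa=0$ are in Appendix D. Otherwise, fix $0<\kappa'<\min\{\kappa,1\}$ and take $r=\lceil\kappa'k_n\rceil$ for every large $n$. For splines, use (15) with $\zeta$ small enough that $m\le K$. For the logistic loss, use (16) and (F2) with $m=r$. In both cases $\mathcal E\ge n^{-o(1)}$ and $\Lambda\le n^{o(1)}$. With $\theta$ as in (14), Theorem 3 gives $\mathcal R_n\ge n^{-(1-\kappa')/2-o(1)}$. Let $\kappa'$ increase to $\min\{\kappa,1\}$. □

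## Appendix F: Proof of Corollary 1

By symmetrization and contraction, the expected uniform distance between the empirical and population losses on the $\ell_1$ ball is $O(\sqrt{\log d/n})$. Hence $\hat{\mathcal R}_n\ge\mathcal R_n-C\sqrt{\log n/n}$. When $\rho>1$ and $\kappa>0$, the exponent (7) is less than $1/2$, so the lower bounds transfer.

For the upper bounds, fix $\zeta\in(0,1)$ and put $M=\lceil3/\zeta\rceil$. Publicly draw $n'=\lfloor n^{1-\zeta}\rfloor$ indices with replacement. Output zero if some index occurs at least $M$ times, which has probability at most $n^{1-\zeta M}\le n^{-2}$. Otherwise, run Algorithm 1 on the sampled records with privacy parameters $(\epsilon/M,\ \delta e^{-\epsilon}/M)$. By group privacy, the result is $(\epsilon,\delta)$-DP.

The sampled records are independent draws from the empirical distribution, and stopping early adds at most $2Ln^{-2}$ to the risk. The proof of Theorem 1 needs only that $\log d$ and $\log(1/\delta)$ are $O(\log n')$. The population upper bounds therefore apply with $n'$ records. Since $k_{n'}/k_n\to1-\zeta$, a fixed $\zeta$ gives the spline rates, and letting $\zeta\downarrow0$ gives the others. □
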